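\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\OLS}{\mathrm{OLS}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\SimE}{\mathrm{SimE}}
\newcommand{\SimW}{\mathrm{SimW}}
\newcommand{\iso}{\mathrm{iso}}

\title{Optimal Linear Transformers Match $2\log_2 3$ Newton Iterations per Layer, Whatever Their Order of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu, Chen, Jia and Sharan study in-context linear regression by matching each Transformer layer to the most similar step of a classical solver. They observe about three Newton iterations per layer and take the linear trend as evidence of second-order convergence. We ask what this matching measures and what slope it should return. For their Gaussian prompts in any fixed dimension $d\ge3$, we prove that \emph{every} near-optimal $L$-layer linear-attention Transformer is matched to $(2\log_23)L+O(1)\approx3.17L$ Newton iterations and to $\Theta(3^L)$ steps of gradient descent. This holds for both of their similarity measures, with isotropic or ill-conditioned inputs. The slope does not determine the order of convergence. An explicit one-head Transformer has the same slope and converges only linearly on almost every prompt, and no family of linear-attention Transformers converges superlinearly in mean square. The matching is decided by the rare prompts whose first $d$ inputs are nearly dependent. These prompts also determine the optimal excess loss, which we show is asymptotic to an explicit multiple of $3^{-L/2}$.
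\end{abstract}

\section{Introduction}

Transformers can be trained to solve a regression problem presented in their prompt \citep{garg}, and much work has tried to identify the algorithm they run \citep{akyurek,oswald,ahn}. Fu et al.~\citep{fu} introduced a test that needs no interpretation of the weights. They read a prediction out of each layer and find the step of a reference solver whose errors have the largest expected cosine similarity with the layer's errors. Against Iterative Newton, this \emph{best-matching step} grows by about three per layer. Against gradient descent (GD), it grows exponentially. They infer that the Transformer shares Newton's $O(\log\log(1/\epsilon))$ rate.

The test itself has not, to our knowledge, been analyzed. The construction in \citep{fu} performs one Newton iteration per layer, so it does not account for the number three. Nor is it known whether a linear trend implies a common rate.

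This paper settles both points for linear attention. We prove that coming close to the optimal training loss forces the slope $2\log_23=3.1699\ldots$, with no assumption on the form of the weights. Yet on almost every prompt, a layer is asymptotically worth at most $\log_23$ Newton iterations in accuracy. Some Transformers with slope $2\log_23$ converge doubly exponentially and others converge only linearly.

The explanation is that the similarities are averages over prompts and prompt lengths. Once two algorithms are accurate, their disagreement comes mostly from prefixes of length exactly $d$ with a very small singular value. The test matches the smallest singular values that the two algorithms can resolve. In Newton's iteration count $O(\log\kappa+\log\log(1/\epsilon))$, where $\kappa$ is the condition number, it therefore sees the first term only. One consequence holds for all predictors, including softmax Transformers: geometric decay of the excess loss already forces the best-matching Newton step to grow at least linearly.

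\section{Related Work}

\paragraph{Which algorithm do Transformers run?}
Gradient descent constructions appear in \citep{akyurek,oswald}, and Newton constructions in \citep{fu,giannou}. Vladymyrov et al.~\citep{vlad} prove that the GD$^{++}$ layers of von Oswald et al.~\citep{oswald} solve least squares at depth $O(\log\kappa+\log\log(1/\epsilon))$. Lutz et al.~\citep{lutz} derive an iterative preconditioner from trained networks. The similarity of induced weights builds on \citep{akyurek} and has since been applied to kernel regression \citep{yan}. Our subject is the value that such comparisons return.

\paragraph{Optimal linear Transformers.}
The loss minimizer is known for one layer \citep{ahn,mahankali,zhang}. For deep networks, Gatmiry et al.~\citep{gatmiry} prove depth lower bounds in terms of the condition number. Like them, we use the fact that a layer multiplies the polynomial degree by a bounded factor. Locating a best-matching step takes more than the order of the loss. We find its leading constant and deduce how every near-minimizer behaves on nearly singular prompts.

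\paragraph{Average-case analysis of iterative methods.}
That neighborhoods of singular matrices govern average behavior is classical \citep{demmel,edelman}. For gradient methods with fixed coefficients, the optimal residual is an orthogonal polynomial and its rate depends on the edges of the spectral density \citep{pedregosa,cunha}. Those papers also treat Laguerre weights, and our optimal construction follows their approach. Our lower bound covers all polynomials of the prompt, including those that are nonlinear in the labels or use traces and determinants. Our one-head example is GD$^{++}$ with a Chebyshev schedule, an idea familiar from accelerated Newton--Schulz iterations \citep{pan,grishina}.

\section{Problem Setup}

Fix $n\ge d\ge3$ and a positive definite $d\times d$ matrix $\Lambda$ with $\|\Lambda\|=1$. Let $\Sigma$ be a uniformly random rotation of $\Lambda$. Given $\Sigma$, draw independent $x_1,\dots,x_{n+1}\sim\mathcal N(0,\Sigma)$ and $w\sim\mathcal N(0,I)$, and put $y_i=w^\top x_i$. Up to a rescaling that changes no similarity, this covers the isotropic and the ill-conditioned distributions of \citep{fu}. Let $X_t$ have rows $x_1^\top,\dots,x_t^\top$, let $S_t=X_t^\top X_t$, and let $\Pi_t$ project onto the range of $S_t$.

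A \emph{predictor} $A$ gives, for each $t\le n$, a square-integrable guess $A_t$ for $y_{t+1}$ from the first $t$ examples and $x_{t+1}$. Its errors are $e_t(A)=A_t-y_{t+1}$. Minimum-norm least squares, $\OLS_t=x_{t+1}^\top\Pi_tw$, is the posterior mean. The excess squared loss of $A$ is therefore
\[
\Delta(A)=\sum_{t=1}^n\Delta_t(A),\qquad \Delta_t(A)=\E(A_t-\OLS_t)^2 .
\]

\subsection{Reference Methods}

A predictor has \emph{filter} $r$, where $r(0)=1$, if $e_t(A)=-x_{t+1}^\top r(S_t^{1/2})w$. Thus $r(\sigma)$ is the fraction of $w$ left unlearned along a direction with singular value $\sigma$.

Fix $a\in(0,2)$. Iterative Newton starts from $M_0=aS_t/\|S_t\|^2$, sets $M_{k+1}=2M_k-M_kS_tM_k$, and uses the weights $M_kX_t^\top y$.\footnote{The value $a=2$ printed in \citep{fu} leaves the top singular direction unconverged, so we exclude it.} GD starts from zero and takes steps of size $a/\|S_t\|$ on $\frac12|y-X_tw'|^2$. In both cases the $k$-th iterate $B_k$ has filter
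\[
r_k(\sigma)=\bigl(1-a(\sigma/\|X_t\|)^p\bigr)^{N_k}.
\]
We call $\delta_k=N_k^{-1/p}$ its \emph{resolution}.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $p$ & $N_k$ & $\delta_k$\\
\midrule
Iterative Newton & $4$ & $2^k$ & $2^{-k/4}$\\
Gradient descent & $2$ & $k$ & $k^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Set $B_\infty=\OLS$ and $\delta_\infty=0$. Throughout, constants may depend on $d,n,\Lambda,a$.

\subsection{Linear Transformers}

\begin{definition}[Linear Transformer]
The tokens $h_1,\dots,h_{t+1}$ are affine embeddings of $(x_1,y_1),\dots,(x_t,y_t),(x_{t+1},0)$. A layer performs
\[
h_i\leftarrow T\Bigl(h_i+\sum_m\sum_{j=1}^t\langle Q_mh_i,K_mh_j\rangle V_mh_j\Bigr),
\]
with $T$ affine. The prediction is an affine readout of $h_{t+1}$. The same weights serve every $t$, and the width and number of heads are arbitrary.
\end{definition}

The layers that carry out Newton iterations in \citep[Theorem 5.1]{fu} are of this kind. With $L$ layers, the prediction is a polynomial of degree at most $3^L$ in the entries of the prompt. Write $\Delta_L^\star$ for the infimum of $\Delta$ over $L$-layer linear Transformers.

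\subsection{Similarity and Best-Matching Steps}

Let $\mathcal C$ denote cosine similarity, taken to be $0$ if either vector vanishes. Let $e(A)=(e_1(A),\dots,e_n(A))$. The \emph{induced weights} are $\tilde w_t(A)=\Sigma^{-1}\E[x_{t+1}A_t\mid X_t,w,\Sigma]$, the limit of the regression in \citep{fu} as the number of test queries grows. The two similarities of \citep{fu} are
\[
\SimE(A,B)=\E\,\mathcal C\bigl(e(A),e(B)\bigr),\qquad
\SimW(A,B)=\frac1n\sum_{t=1}^n\E\,\mathcal C\bigl(\tilde w_t(A),\tilde w_t(B)\bigr).
\]
All our results hold for both, and $\Sim$ stands for either.

\begin{definition}[Best-matching step \citep{fu}]
A best-matching step for $A$ is any $k\in\{1,2,\dots,\infty\}$ maximizing $\Sim(A,B_k)$.
\end{definition}

A maximizer exists because $\Sim(A,B_k)\to\Sim(A,\OLS)$. We can now state our question.
\begin{center}
\textbf{\textit{Which step matches an optimal Transformer, and what does that step measure?}}
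\end{center}

\section{Main Results}

\subsection{Optimal Transformers match $2\log_23$ Newton iterations per layer}

\begin{theorem}\label{thm:slope}
There are $\epsilon_0,C,L_0>0$ with the following property. Let $L\ge L_0$, and let $A$ be any $L$-layer linear Transformer with $\Delta(A)\le(1+\epsilon_0)\Delta^\star_L$. Then all its best-matching steps satisfy
\begin{equation}\label{eq:slope}
\bigl|k_{\mathrm{Newton}}-(2\log_23)L\bigr|\le C,\qquad C^{-1}3^L\le k_{\mathrm{GD}}\le C\,3^L .
\end{equation}
\end{theorem}

The slope does not depend on the dimension, the context length or the conditioning. The proof rests on the exact asymptotics of the loss.

\begin{theorem}\label{thm:loss}
There is $c_\star>0$, given in \eqref{eq:cstar}, such that $\Delta_L^\star=(c_\star+o(1))3^{-L/2}$. The same holds for the infimum over all polynomial predictors of degree at most $3^L$. For $\Lambda=I$,
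\[
c_\star=\frac{\pi\,\Gamma((d+1)/2)}{\sqrt2\,\Gamma(d/2)} .
\]
\end{theorem}

Fu et al.\ probe a single network by retraining the readout after each layer. The network of Lemma~\ref{lem:realize}, probed in this way, satisfies the hypothesis of Theorem~\ref{thm:slope} at all large layers simultaneously.

\subsection{Geometric decay of the loss forces at least a linear trend}

\begin{theorem}\label{thm:any}
There is $C$ such that the best-matching steps of every predictor $A$ satisfy
\[
k_{\mathrm{Newton}}\ge4\log_2\bigl(1/\Delta(A)\bigr)-C,\qquad k_{\mathrm{GD}}\ge C^{-1}\Delta(A)^{-2}.
\]
\end{theorem}

So if the excess loss of any network falls by a constant factor per layer, its best-matching step grows at least linearly against Newton and at least exponentially against GD. The test also departs from accuracy when it compares the two reference methods with each other.

\begin{proposition}\label{prop:calib}
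The best-matching GD step for the $k$-th Newton iterate is $\Theta(2^{k/2})$.
\end{proposition}

In contrast, for $t\ge d$ and almost every prompt, the filter formula gives $\log(1/|e_t(B_k)|)=\Theta(N_k)$. Equal accuracy thus takes $\Theta(2^k)$ steps of GD.

\subsection{The slope does not determine the order of convergence}

\begin{theorem}\label{thm:rates}
Fix $t$ with $d\le t\le n$. Below, $A^L$ denotes an $L$-layer linear Transformer.
\begin{enumerate}
\item[(a)] There are $A^L$ with one head and width $d+1$ that satisfy \eqref{eq:slope} for some $C$ and all large $L$, have $\Delta(A^L)/\Delta_L^\star\to2$, and almost surely have $|e_t(A^L)|=3^{-L/2+O(\log L)}$.
\item[(b)] There are two sequences with $\Delta(A^L)/\Delta_L^\star\to1$ such that, almost surely, the first has $|e_t(A^L)|=O(2^{-3^{L/10}})$ and the second has $|e_t(A^L)|=\Theta(3^{-L})$.
\item[(c)] Every $A^L$ has $\E\,e_t(A^L)^2\ge c\,3^{-(t-d+1)L/2}$, for a constant $c>0$.
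\item[(d)] Every sequence $A^L$ almost surely has $|e_t(A^L)|\ge\exp(-CL3^L)$ for all large $L$.
\end{enumerate}
The implicit constants in the almost sure statements may depend on the prompt.
\end{theorem}

Part (c) rules out superlinear convergence in mean square at every prompt length $t\ge d$. Part (d) says that the network is no more accurate than $(\log_23)L+O(\log L)$ Newton iterations. The iterate that the test selects in \eqref{eq:slope} has the far smaller error $\exp(-\Theta(9^L))$.

\section{What the Matching Measures}

Let $\sigma_1>\dots>\sigma_d$ be the singular values of the square matrix $X_d$. Write $\sigma=\sigma_d$, and let $u,v$ be its left and right singular vectors. A predictor that learns every direction except $v$ makes the error $-\xi$ at $t=d$, where
\[
\xi=(x_{d+1}^\top v)(w^\top v).
\]

\begin{definition}[Profile]
Let $f:[0,\infty)\times(0,\infty)\to[-1,1]$ be continuous and let $\eta_j\to0$ be positive. Predictors $A^j$ have \emph{profile $f$ at scale $\eta_j$} if $\Delta_t(A^j)=o(\eta_j)$ for $t\ne d$ and, for every $M$,
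\[
\E\Bigl[\bigl(e_d(A^j)+f(\sigma/\eta_j,\sigma_1)\,\xi\bigr)^2;\ \sigma\le M\eta_j\Bigr]=o(\eta_j).
\]
\end{definition}

Changing the predictors by $o(\eta_j)$ in mean square preserves the profile.

\begin{theorem}[The test matches resolutions]\label{thm:res}
Suppose $A^j$ have profile $f$ at scale $\eta_j$, with $f(0,\cdot)=1$ and $\Delta(A^j)=O(\eta_j)$. Then any best-matching steps $k_j$ satisfy $\delta_{k_j}=\Theta(\eta_j)$.
\end{theorem}

\subsection{Proof Sketch for Theorem \ref{thm:slope}}

Complete proofs of all results are in Appendix~\ref{app}.

\paragraph{Degree $D$ resolves singular values down to $D^{-1/2}$.}
At $\sigma=0$ the labels say nothing about $w^\top v$, so every predictor errs. Under a Gaussian weight, a polynomial of degree $D$ has frequencies essentially bounded by $\sqrt D$. The error must therefore persist for $\sigma$ up to order $D^{-1/2}$.

\paragraph{All near-minimizers have the same profile.}
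A Laguerre polynomial attains the resulting lower bound, including its constant, with profile $\sin s/s$. Polynomial predictors of a given degree form a vector space, so the parallelogram law transfers this profile to every asymptotically optimal sequence.

\paragraph{Matching the resolutions gives the slope.}
With $D=3^L$, Theorem~\ref{thm:res} gives $2^{-k/4}=\Theta(3^{-L/2})$ for Newton and $k^{-1/2}=\Theta(3^{-L/2})$ for GD.

\section{Conclusion and Discussion}

For linear attention, the pattern reported in \citep{fu} follows from optimality: a linear trend against Newton with slope near three, an exponential trend against GD, and the same slope under ill-conditioning. The pattern reflects a real advantage over GD, since the condition number that the network can handle grows exponentially with depth. It does not establish an $O(\log\log(1/\epsilon))$ rate.

Our results are asymptotic in depth at fixed dimension, and we do not analyze training. The experiments in \citep{fu} use causal softmax networks of moderate depth, which among our results only Theorem~\ref{thm:any} directly covers. We do not claim that the slope measured there has the same cause as ours. The exponent $1/2$ in $D^{-1/2}$ comes from Gaussian tails, so we expect a larger slope when $d$ is much larger than $3^L$. Determining this crossover, and the slope for softmax attention, remains open.

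\appendix
\section{Detailed Proofs}\label{app}

\subsection{Helper Results}

\paragraph{Reduction to standard Gaussians.}
Let $\PP_\iso$ be the law under which $w$ and the $x_i$ are standard Gaussian and $\Sigma$ is independent of them. Our law $\PP$ has density
\[
W=\prod_{i=1}^{n+1}(\det\Lambda)^{-1/2}\exp\bigl(-\tfrac12x_i^\top(\Sigma^{-1}-I)x_i\bigr)
\]
with respect to $\PP_\iso$. This density is positive and continuous, and it is bounded because $\Sigma\preceq I$. Upper bounds up to constants and almost sure statements may therefore be proved under $\PP_\iso$.

\paragraph{Singular values.}
For $m\ge l$, the ordered singular values of a standard Gaussian $m\times l$ matrix have density \citep{edelman}
\begin{equation}\label{eq:wishart}
c_{m,l}\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{m-l}e^{-s_i^2/2},\qquad
c_{m,l}=\frac{2^{l-ml/2}\pi^{l/2}}{\prod_{i=1}^l\Gamma(\frac i2)\Gamma(\frac{m-i+1}2)} .
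\end{equation}
Integrating out the other variables shows that, when $m>l$, each singular value has density at most
\begin{equation}\label{eq:onepoint}
Cs(1+s)^Ce^{-s^2/2}.
\end{equation}
Let $\tau_t$ be the ratio of the smallest nonzero singular value of $X_t$ to the largest. Bounding $s_i^2-s_l^2$ by $s_i^2$ and integrating $s_l$ over $[0,xs_1]$ gives
\begin{equation}\label{eq:tau}
\PP(\tau_t\le x)\le Cx^2\qquad(t\ne d).
\end{equation}
(For $t=1$ this is trivial, as $\tau_1=1$.) Since $|1-ax|\le1-\min(a,2-a)x$ on $[0,1]$, we also have
\begin{equation}\label{eq:ref}
\|r_k(S_t^{1/2})\Pi_t\|\le\exp\bigl(-c(\tau_t/\delta_k)^p\bigr).
\end{equation}

\paragraph{Coordinates near singular prompts.}
Write $X_d=U\operatorname{diag}(\sigma_1,\dots,\sigma_{d-1},\sigma)V^\top$, and collect all variables except $\sigma$ in
\[
\omega=(\sigma_1,\dots,\sigma_{d-1};\ U;\ V;\ w;\ x_{d+1},\dots,x_{n+1};\ \Sigma).
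\]
Let $\PP_0$ make these six blocks independent. The first is distributed as the singular values of a standard Gaussian $(d+1)\times(d-1)$ matrix, $U$ and $V$ are Haar, and the rest are as under $\PP_\iso$. By \eqref{eq:wishart}, we obtain $\PP$ by drawing $(\sigma,\omega)$ from $J(\sigma,\omega)\,d\sigma\,\PP_0(d\omega)$ on $\sigma>0$, where
\[
J=\rho_d\,W\,\mathbf 1\{|\sigma|<\sigma_{d-1}\}\,e^{-\sigma^2/2}\prod_{i<d}\Bigl(1-\frac{\sigma^2}{\sigma_i^2}\Bigr),\qquad
\rho_d=\frac{c_{d,d}}{c_{d+1,d-1}}=\frac{\sqrt2\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)} .
\]
Note that $J\le Ce^{-\sigma^2/2}$, that $J$ does not depend on $w$, and that $J\to J_0:=J(0,\omega)>0$ as $\sigma\to0$. Define
\begin{equation}\label{eq:cstar}
c_\star=\frac\pi2\,\E_0[J_0\xi^2].
\end{equation}
For $\Lambda=I$ this equals $\pi\rho_d/2$, the value stated in Theorem~\ref{thm:loss}.

\begin{proposition}[Standard facts on Gaussian polynomials]\label{prop:poly}
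Let $\zeta\sim\mathcal N(0,I_m)$, let $Q\ne0$ be a polynomial of degree at most $D$, and let $j=\lfloor D/2\rfloor$. Write $\mathcal L_j^{\alpha}$ for the Laguerre polynomials.
\begin{enumerate}
\item[(i)] $\E|\nabla^iQ(\zeta)|^2\le D^i\,\E Q(\zeta)^2$, with the Euclidean norm on tensors.
\item[(ii)] $K(z)=\mathcal L_j^{m/2}(|z|^2/2)$ satisfies $\E K(\zeta)^2=K(0)=\binom{j+m/2}{j}$, and $Q(0)^2\le K(0)\,\E Q(\zeta)^2$.
\item[(iii)] $|\mathcal L_j^\alpha(x)|\le\mathcal L_j^\alpha(0)e^{x/2}$ for $\alpha,x\ge0$ \citep[22.14.13]{as}.
\item[(iv)] $\PP\bigl(|Q(\zeta)|\le\epsilon(\E Q^2)^{1/2}\bigr)\le CD\epsilon^{1/D}$, with $C$ absolute \citep{cw}.
\end{enumerate}
\end{proposition}

Part (i) follows from the Hermite expansion. For (ii), the reproducing kernel at the origin is radial, so it equals $\sum_{i\le j}\mathcal L_i^{m/2-1}(|z|^2/2)=K(z)$. The inequality is then Cauchy--Schwarz.

\subsection{Proofs of Theorems \ref{thm:any} and \ref{thm:res} and Proposition \ref{prop:calib}}

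Define the gain
\[
G(A,k)=\Sim(A,B_k)-\Sim(A,\OLS).
\]
A best-matching step maximizes $G(A,\cdot)$ and has nonnegative gain. Write $\nu(z)=z/|z|$. The gain is the expectation of a random variable bounded in absolute value by
\[
T_k=|\nu(e(B_k))-\nu(e(\OLS))|\quad\text{or}\quad T_k=\sum_t|\nu(\tilde w_t(B_k))-\nu(\tilde w_t(\OLS))|,
\]
for $\SimE$ and $\SimW$ respectively. This bound does not involve $A$.

\begin{lemma}\label{lem:tail}
We have $\lim_{M\to\infty}\limsup_{k\to\infty}\delta_k^{-1}\E[T_k;\sigma>M\delta_k]=0$. Moreover $|G(A,k)|\le\E T_k\le C\delta_k$ for all $A$ and $k$.
\end{lemma}

\begin{proof}
Work under $\PP_\iso$ and write $\delta=\delta_k$. From $|\nu(z')-\nu(z)|\le2\min(1,|z'-z|/|z|)$ and \eqref{eq:ref},
\[
T_k\le2\sum_t\min\bigl(1,Y_te^{-c(\tau_t/\delta)^p}\bigr),
\]
where $Y_t=|x_{t+1}||w|/|e_1(\OLS)|$ for $\SimE$ and $Y_t=|w|/|\Pi_tw|$ for $\SimW$. Each denominator is a chi variable or a product of two, so $Y_t$ has a finite moment of some positive order. For $t\ne d$, by \eqref{eq:tau}, the expectation of the $t$-th minimum is at most
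\[
\PP_\iso(\tau_t\le\delta^{2/3})+\PP_\iso\bigl(Y_t>e^{c\delta^{-1/3}/2}\bigr)+e^{-c\delta^{-1/3}/2}=O(\delta^{4/3}).
\]

Now let $t=d$. For $\SimW$ we have $Y_d=1$, and we put $Y'=1$. For $\SimE$ we have $e_1(\OLS)=-w^\top(I-\Pi_1)x_2$. The vector $(I-\Pi_1)x_2$ equals $X_d^\top b$ for some $b=(b_1,1,0,\dots,0)$, so
\begin{equation}\label{eq:nondeg}
|(I-\Pi_1)x_2|^2\ge\sigma_{d-1}^2\bigl(|b|^2-(b^\top u)^2\bigr)\ge\sigma_{d-1}^2(1-u_1^2-u_2^2).
\end{equation}
Here $u_1,u_2$ are coordinates of $u$. Since $d\ge3$, the last factor has a $\mathrm{Beta}(\frac{d-2}2,1)$ law. By rotation invariance of $w$, given $X_d$ the variable $Y_d$ is stochastically dominated by
\[
Y'=\frac{|x_{d+1}||w|}{\sigma_{d-1}(1-u_1^2-u_2^2)^{1/2}|w_1|}.
\]
In either case, substituting $\sigma=\delta s$ and using $J\le C$ bounds the contribution of $t=d$ on $\{\sigma>M\delta\}$ by
\[
C\delta\int_M^\infty\E_0\min\bigl(1,Y'e^{-c(s/\sigma_1)^p}\bigr)\,ds .
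\]
For $M=0$ the integral is at most $C\,\E_0[\sigma_1(1+\log_+Y')]<\infty$. This proves the first claim. The second follows because $T_k$ is bounded and $\PP(\sigma\le M\delta)\le CM\delta$.
\end{proof}

To describe the limit of the gain, let $g=g(s,\sigma_1)=\exp(-a(s/\sigma_1)^p)$. At $\sigma=0$, every $X_t$ with $t\ne d$ has full rank for $\PP_0$-almost every $\omega$. Hence $e(\OLS)$ has a limit $e^\circ$ as $\sigma\downarrow0$. We have $e^\circ_d=0$, and $e_1^\circ\ne0$ almost surely by \eqref{eq:nondeg}. With $\mathbf b_d$ the $d$-th basis vector of $\R^n$, put
\[
Z(x)=e^\circ-x\,\xi\,\mathbf b_d\quad\text{for }\SimE,\qquad Z(x)=w-x\,(w^\top v)v\quad\text{for }\SimW .
\]
Almost surely $Z$ parametrizes a line that misses the origin. Define
\[
\Phi(f)=\gamma\int_0^\infty\E_0\Bigl[J_0\Bigl(\mathcal C\bigl(Z(f),Z(g)\bigr)-\mathcal C\bigl(Z(f),Z(0)\bigr)\Bigr)\Bigr]ds,
\]
where $f=f(s,\sigma_1)$, and $\gamma=1$ for $\SimE$ and $\gamma=1/n$ for $\SimW$.

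\begin{lemma}\label{lem:limit}
The integrand of $\Phi(f)$ has an integrable bound independent of $f$, and $\Phi(0)<0<\Phi(1)$. If $k_j\to\infty$ and $A^j$ have profile $f$ at scale $\delta_{k_j}$, then $G(A^j,k_j)/\delta_{k_j}\to\Phi(f)$.
\end{lemma}

\begin{proof}
Put $\sigma=\delta_ks$ and let $k\to\infty$ with $(s,\omega)$ fixed. For $t\ne d$, $\tau_t$ has a positive limit, so $r_k(S_t^{1/2})\Pi_t\to0$. For $t=d$, we have $r_k(\sigma)\to g$ and $r_k(\sigma_i)\to0$ for $i<d$. Thus the error vectors of $B_k$ and $\OLS$ tend to $Z(g)$ and $Z(0)$. For $\SimW$, the same holds for their induced weights at $t=d$, and the other terms of the gain tend to zero. Fatou's lemma and $\E T_k\le C\delta_k$ show that $J_0|\nu(Z(g))-\nu(Z(0))|$ is integrable. This is the required bound.

Since $0<g<1$, the direction of $Z(g)$ lies strictly between those of $Z(0)$ and $Z(1)$, on an arc shorter than $\pi$. This gives the signs of $\Phi(0)$ and $\Phi(1)$.

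Fix $M$. The profile condition and $J\to J_0>0$ imply that $e(A^j)\to Z(f)$ in measure for $ds\,d\PP_0$ on $\{s\le M\}$. For $\SimW$, Bessel's inequality gives
\[
|\tilde w_d(A^j)-Z(f)|^2\le\|\Lambda^{-1}\|\;\E\bigl[(e_d(A^j)+f\xi)^2\mid X_d,w,\Sigma\bigr],
\]
so $\tilde w_d(A^j)\to Z(f)$ in the same sense. The limit vectors are nonzero, and the cosines and $J$ are bounded. Hence the part of $G(A^j,k_j)/\delta_{k_j}$ coming from $s\le M$ converges to the corresponding part of $\Phi(f)$. Let $M\to\infty$ and apply Lemma~\ref{lem:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
It suffices to find $C$ such that
\begin{equation}\label{eq:any}
G(A,k)\ge0\quad\Longrightarrow\quad\delta_k\le C\Delta(A).
\end{equation}
If there is none, there are $A^j$ and finite $k_j$ with $G(A^j,k_j)\ge0$ and $\Delta(A^j)/\delta_{k_j}\to0$. Passing to a subsequence, either $k_j\to\infty$ or $k_j=k$ is constant.

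In the first case, $A^j$ have profile $0$ at scale $\delta_{k_j}$, so $G(A^j,k_j)/\delta_{k_j}\to\Phi(0)<0$, a contradiction. In the second case, $G(A^j,k)\to\Sim(\OLS,B_k)-1$. Almost surely $r_k(S_d^{1/2})$ is not a scalar matrix. Hence $e_d(B_k)\ne0=e_d(\OLS)$, and $\tilde w_d(B_k)$ is not parallel to $w$. The limit is therefore negative, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
By \eqref{eq:any}, $\delta_{k_j}=O(\eta_j)$. For the other direction, let $f_\theta(s,\sigma_1)=f(\theta s,\sigma_1)$. By dominated convergence, there is $\theta_0>0$ with $\Phi(f_\theta)\ge\Phi(1)/2$ for $0\le\theta\le\theta_0$. Since $\delta_{k+1}\ge\delta_k/2$, for large $j$ we can choose $k_j'$ with $\delta_{k'_j}/\eta_j\in[\theta_0/2,\theta_0]$.

Along any subsequence on which this ratio tends to some $\theta$, the $A^j$ have profile $f_\theta$ at scale $\delta_{k_j'}$, because $f$ is bounded and continuous. Lemma~\ref{lem:limit} then gives $\liminf G(A^j,k'_j)/\eta_j\ge\theta_0\Phi(1)/4$. By Lemma~\ref{lem:tail}, for large $j$,
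\[
C\delta_{k_j}\ge G(A^j,k_j)\ge G(A^j,k'_j)\ge c\,\eta_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:calib}]
Let $B_k$ be the Newton iterates. By \eqref{eq:tau} and \eqref{eq:ref}, $\Delta_t(B_k)=O(\delta_k^2)$ for $t\ne d$. Also
\[
\Delta_d(B_k)\le C\,\E_0\int_0^\infty e^{-2c(\sigma/(\sigma_1\delta_k))^4}d\sigma=O(\delta_k).
\]
The pointwise limits in the proof of Lemma~\ref{lem:limit}, with the bound $|e_d(B_k)|\le|x_{d+1}||w|$, show that $B_k$ have profile $g$ at scale $2^{-k/4}$. Apply Theorem~\ref{thm:res} with GD as the reference method.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}}

We first prove the lower bound, which comes entirely from $t=d$.

\begin{lemma}\label{lem:lower}
Uniformly over polynomial predictors of degree at most $D$, we have $\Delta_d(A)\ge(c_\star-o(1))D^{-1/2}$.
\end{lemma}

\begin{proof}
Let $Q=e_d(A)$, so that $\Delta_d(A)=\E Q^2$. For fixed $w$ and $x_{d+1}$, the labels are linear in $X_d$, so $Q$ is a polynomial of degree at most $D$ in $X_d$. Regard $Q$ as a function of $\sigma\in\R$ and $\omega$. The map $(\sigma,u)\mapsto(-\sigma,-u)$ preserves the prompt, so we may compute expectations with $\frac12J\,d\sigma\,d\PP_0$ over all real $\sigma$.

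\paragraph{The error at $\sigma=0$.}
There $X_dv=0$, so the prediction does not depend on the standard Gaussian $w^\top v$. Averaging over this variable alone, the mean of $Q(0,\omega)^2$ is at least $(x_{d+1}^\top v)^2$, which is the mean of $\xi^2$. Fix $\epsilon\in(0,1)$ and let
\[
\Omega=\{1/M\le\sigma_{d-1},\ \sigma_1\le M,\ |x_i|\le M\text{ for }i>d\}.
\]
Neither $\Omega$ nor $J_0$ involves $w$. So for $M$ large enough, independently of $A$,
\begin{equation}\label{eq:trace}
\E_0[J_0Q(0,\omega)^2;\Omega]\ge\E_0[J_0\xi^2;\Omega]\ge(1-\epsilon)\,2c_\star/\pi .
\end{equation}
On $\Omega$, $J_0$ lies between two positive constants. By uniform continuity, there is $\beta>0$ such that $J\ge(1-\epsilon)J_0$ on $[-\beta,\beta]\times\Omega$. Define $\|F\|_*^2=\E_0[J_0\int_{-\beta}^\beta F^2d\sigma;\Omega]$. Then
\begin{equation}\label{eq:zero}
\|Q\|_*^2\le\frac{2}{1-\epsilon}\,\E Q^2 .
\end{equation}

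\paragraph{The derivatives in $\sigma$.}
Given $\Sigma,w,x_{d+1}$, the matrix $X_d\Sigma^{-1/2}$ is standard Gaussian under $\PP$. Varying $\sigma$ moves it along a straight line with velocity $uv^\top\Sigma^{-1/2}$, whose squared norm is $v^\top\Sigma^{-1}v$. Put $\bar D=(1+\epsilon)D$ and $H=\{v^\top\Sigma^{-1}v\le1+\epsilon\}$. Proposition~\ref{prop:poly}(i) gives
\[
\E[(\partial_\sigma^iQ)^2;H]\le\bar D^i\,\E Q^2 .
\]
Under $\PP_0$, given all variables except $\Sigma$, the event $H$ has a fixed positive probability, because $\Sigma$ is uniformly rotated and $\|\Lambda\|=1$. Neither $\partial_\sigma^iQ$ nor $\Omega$ involves $\Sigma$, and $J$ and $J_0$ are bounded above and below on $[-\beta,\beta]\times\Omega$. We can therefore drop $H$ at the cost of a constant:
\[
\|\partial_\sigma^iQ\|_*^2\le C_\epsilon\bar D^i\,\E Q^2\qquad(i\ge0),
\]
where $C_\epsilon$ does not depend on $i$, $D$ or $A$. Choose a smooth $\chi$ supported in $(-\beta,\beta)$ with $0\le\chi\le1$ and $\chi(0)=1$. For each fixed $m$ and all large $D$, the Leibniz rule gives
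\begin{equation}\label{eq:high}
\|\partial_\sigma^m(\chi Q)\|_*^2\le2C_\epsilon\bar D^m\,\E Q^2 .
\end{equation}

\paragraph{Combining the bounds.}
Let $\mu=\epsilon/C_\epsilon$. For smooth compactly supported $F$, Fourier inversion and Cauchy--Schwarz give
\[
F(0)^2\le\frac{\sqrt{\bar D}}{\pi}\,I_m\int_\R\bigl(F^2+\mu\bar D^{-m}(F^{(m)})^2\bigr),\qquad
I_m=\int_0^\infty\frac{dx}{1+\mu x^{2m}} .
\]
Since $I_m\to1$, we may fix $m$ with $I_m\le1+\epsilon$. Apply the inequality to $F=\chi Q(\cdot,\omega)$ and integrate against $J_0\,d\PP_0$ on $\Omega$. By \eqref{eq:trace}--\eqref{eq:high}, for large $D$,
\[
(1-\epsilon)\frac{2c_\star}{\pi}\le\frac{\sqrt D}{\pi}(1+\epsilon)^{3/2}\Bigl(\frac2{1-\epsilon}+2\epsilon\Bigr)\E Q^2 .
\]
As $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

For the upper bound we realize a suitable polynomial filter.

\begin{lemma}\label{lem:realize}
There is an $L$-layer stack of width $O(d3^L)$ such that, for every $\ell\le L$, each even polynomial $r$ of degree less than $3^\ell$ with $r(0)=1$ is the filter of some readout of layer $\ell$.
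\end{lemma}

\begin{proof}
Let $x_i^{(b)}=S_t^bx_i$. Let $y_i^{(0)}$ be the label entry of token $i$, and let $y_i^{(b)}=x_i^\top S_t^{b-1}X_t^\top y$ for $b\ge1$. With $b=b_1+b_2+b_3+1$, one head computes
\[
\sum_{j\le t}\langle x_i^{(b_1)},x_j^{(b_2)}\rangle\,(x_j^{(b_3)},y_j^{(b_3)})=(x_i^{(b)},y_i^{(b)})
\]
and writes it into unused coordinates. By induction, after $\ell$ layers every token holds these pairs for all $b\le(3^\ell-1)/2$. The readout $\sum_{b\ge1}\beta_by_{t+1}^{(b)}$ has filter $1-\sum_b\beta_b\sigma^{2b}$.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $\eta\to0$, and let $r=r_\eta$ be polynomial filters such that
\begin{enumerate}
\item[(F1)] $r(\eta s)\to f(s)$ locally uniformly, where $|f|\le1$;
\item[(F2)] $\int_0^\infty r(x)^2e^{-x^2/2}dx=(b+o(1))\eta$;
\item[(F3)] $\int_\epsilon^\infty r(x)^2(1+x)^me^{-x^2/2}dx=o(\eta)$ for all $\epsilon,m>0$.
\end{enumerate}
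Then the corresponding predictors have profile $f$ at scale $\eta$, and $\Delta=(2bc_\star/\pi+o(1))\eta$.
\end{lemma}

\begin{proof}
By (F2) and (F3), for every polynomially bounded $F$ that is continuous at $0$,
\begin{equation}\label{eq:conc}
\int_0^\infty r(x)^2F(x)e^{-x^2/2}dx=(bF(0)+o(1))\eta .
\end{equation}
For $t\ne d$, $\Delta_t$ is at most $C\,\E_\iso\sum r(s)^2$, the sum being over the nonzero singular values $s$ of $X_t$. This is $o(\eta)$ by \eqref{eq:onepoint} and \eqref{eq:conc}. For $t=d$, since $J$ vanishes unless $\sigma<\sigma_{d-1}$, the same two facts give
\[
\E(e_d+r(\sigma)\xi)^2\le C\,\E_\iso\sum_{i<d}r(\sigma_i)^2\le C'\,\E_0\sum_{i<d}\sigma_i\,r(\sigma_i)^2=o(\eta).
\]
Together with (F1), this proves the profile claim. Finally, \eqref{eq:conc} with $F(x)=e^{x^2/2}\E_0[J(x,\omega)\xi^2]$ gives $\E[r(\sigma)^2\xi^2]=(2bc_\star/\pi+o(1))\eta$.
\end{proof}

For odd $N$ and $R>0$, define an even polynomial $\psi_{N,R}$ of degree $N-1$ by
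\[
\psi_{N,R}(R\sin\theta)=\frac{\sin N\theta}{N\sin\theta}.
\]
Up to sign, $\sin N\theta$ is the $N$-th Chebyshev polynomial of $\sin\theta$, and that polynomial is at most $2^{N-1}z^N$ for $z\ge1$. Hence
\begin{equation}\label{eq:psi}
|\psi_{N,R}(x)|\le\min\Bigl(1,\frac R{Nx}\Bigr)\quad(0<x\le R),\qquad
|\psi_{N,R}(x)|\le\Bigl(\frac{2x}R\Bigr)^{N-1}\quad(x\ge R).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $D=3^L$ be large and $\eta=D^{-1/2}$. Take $R=D^{0.6}$ and $l=\lceil D^{0.1}\rceil$, and let $N$ be the least odd integer at least $D^{0.8}$. Put $j=(D-1-(N-1)l)/2$, so that $j\sim D/2$. Define
\[
q(x)=\frac{\mathcal L_j^{1/2}(x^2/2)}{\mathcal L_j^{1/2}(0)}=\sum_{i=0}^j\binom ji\frac{(-x^2/2)^i}{(3/2)_i},\qquad
r^\star=q\cdot\psi_{N,R}^{\,l},
\]
where $(3/2)_i$ is the rising factorial. By Lemma~\ref{lem:realize}, $r^\star$ is the filter of an $L$-layer Transformer $A^{\star L}$. We check (F1)--(F3).

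The series gives $q(\eta s)\to\sin s/s$, and $\psi_{N,R}(\eta s)^l=(1-O(D^{-0.6}))^l\to1$, both locally uniformly. This is (F1).

By \eqref{eq:psi} and Proposition~\ref{prop:poly}(iii),
\begin{equation}\label{eq:small}
|r^\star(x)|\le2^{-l}e^{x^2/4}\qquad(2D^{-0.2}\le x\le R).
\end{equation}
For $x\ge R$ we have $|q(x)|\le(1+x^2/2)^j$, so $|r^\star(x)|\le x^D\le e^{x^2/8}$ when $D$ is large. These two bounds give (F3).

On $[0,R]$ we have $|r^\star|\le|q|$, and Proposition~\ref{prop:poly}(ii) with $m=1$ gives
\[
\int_0^\infty q(x)^2e^{-x^2/2}dx=\sqrt{\frac\pi2}\,\binom{j+1/2}{j}^{-1}=\Bigl(\frac\pi2+o(1)\Bigr)\eta .
\]
Fatou's lemma and $\int_0^\infty(\sin s/s)^2ds=\pi/2$ give the matching lower bound for $r^\star$. So (F2) holds with $b=\pi/2$.

By Lemma~\ref{lem:filter}, the $A^{\star L}$ have profile $\sin s/s$ at scale $3^{-L/2}$, and $\Delta(A^{\star L})=(c_\star+o(1))3^{-L/2}$. Lemma~\ref{lem:lower} completes the proof.
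\end{proof}

\subsection{Proof of Theorem \ref{thm:slope}}

Suppose the theorem fails. Then for each $j$ there are $L_j\ge j$ and an $L_j$-layer Transformer $A^j$ with $\Delta(A^j)\le(1+1/j)\Delta_{L_j}^\star$ that violates \eqref{eq:slope} with $C=j$. Put $\eta_j=3^{-L_j/2}$. The average of $A^j$ and $A^{\star L_j}$ has degree at most $3^{L_j}$. The parallelogram law and Theorem~\ref{thm:loss} give
\[
\sum_t\E\bigl(A^j_t-A_t^{\star L_j}\bigr)^2
=2\Delta(A^j)+2\Delta(A^{\star L_j})-4\Delta\Bigl(\frac{A^j+A^{\star L_j}}2\Bigr)\le o(\eta_j).
\]
Hence the $A^j$ also have profile $\sin s/s$ at scale $\eta_j$. By Theorem~\ref{thm:res}, their best-matching steps satisfy $2^{-k/4}=\Theta(3^{-L_j/2})$ for Newton and $k^{-1/2}=\Theta(3^{-L_j/2})$ for GD. This is \eqref{eq:slope} with a constant independent of $j$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:rates}}

Write $D=3^L$ and $\eta=D^{-1/2}$.

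\paragraph{Part (a): the one-head Transformer.}
Let the tokens be $(\bar x_i,\bar y_i)\in\R^{d+1}$, initially the prompt. For $\ell=0,\dots,L-1$, perform
\[
(\bar x_i,\bar y_i)\leftarrow(\bar x_i,\bar y_i)-\frac{9^\ell}{3D}\sum_{j\le t}\langle\bar x_i,\bar x_j\rangle(\bar x_j,\bar y_j),
\]
and predict $-\bar y_{t+1}$. Let $R=2\sqrt D$. By the identity $\sin3\phi=3\sin\phi-4\sin^3\phi$, a singular value $R\sin\theta$ of $X_t$ becomes the signed value $3^{-\ell}R\sin(3^\ell\theta)$ after $\ell$ layers. This is a polynomial identity, so for every prompt the final tokens have $\bar x_i=r(S_t^{1/2})x_i$, where $r=\psi_{D,R}$. The quantity $\bar y_i-w^\top\bar x_i$ vanishes for the examples and is therefore conserved for every token. Hence $-\bar y_{t+1}=x_{t+1}^\top(I-r(S_t^{1/2}))w$, and the network has filter $r$.

Condition (F1) holds with $f(s)=2\sin(s/2)/s$. By \eqref{eq:psi}, $|r(x)|\le\min(1,2\eta/x)$ for $x\le R$. For $x\ge R$, the inequality $\log(2z)\le0.7z^2$ on $z\ge1$ gives $r(x)^2\le e^{0.35x^2}$. These bounds give (F3), and dominated convergence gives (F2) with $b=\int_0^\infty f^2=\pi$. Lemma~\ref{lem:filter} and Theorem~\ref{thm:res} now yield $\Delta(A^L)/\Delta^\star_L\to2$ and \eqref{eq:slope}.

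For the almost sure rate, work under $\PP_\iso$, and let $s_1>\dots>s_d$ be the singular values of $X_t$. Then $e_t=-\sum_ir(s_i)\xi_i$, where, given $X_t$, the $\xi_i$ are independent products of two standard Gaussians. Thus $|e_t|=O(\eta)$ almost surely.

For the lower bound, fix $M$ and restrict to $s_1\le M$. For large $L$, the phase $D\arcsin(s_1/R)$ has derivative between $\sqrt D/2$ and $\sqrt D$. Since $s_1$ has a bounded density, the sine of the phase has modulus below $L^{-2}$ with probability $O_M(L^{-2})$. Otherwise $|r(s_1)|\ge2\eta L^{-2}/M$. The variable $\xi_1$ lies in a given interval of length $z$ with probability $O(\sqrt z)$. Conditioning on $X_t$ and the other $\xi_i$, we obtain
\[
\PP_\iso\bigl(|e_t|\le\eta L^{-6},\ s_1\le M\bigr)=O_M(L^{-2}).
\]
The Borel--Cantelli lemma, applied for each integer $M$, finishes the proof.

\paragraph{Part (b): two optimal sequences.}
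The first sequence is $A^{\star L}$. Almost surely all singular values of $X_t$ eventually lie in $[2D^{-0.2},D^{0.6}]$, so \eqref{eq:small} gives $|e_t|=O(2^{-D^{0.1}})$. For the second, multiply the readout of $A^{\star L}$ by $1-3^{-L}$. This changes the predictions by $O(9^{-L})=o(\eta)$ in mean square, so the sequence remains asymptotically optimal. Its error satisfies $3^Le_t\to-y_{t+1}\ne0$ almost surely.

\paragraph{Part (c): the mean square.}
Condition on $\Sigma$ and let $m=t-d+1$. The matrix $X_t\Sigma^{-1/2}$ is standard Gaussian. Let $\zeta\in\R^m$ be the coordinates of its last column in the orthogonal complement of its other columns. Then $\zeta\sim\mathcal N(0,I_m)$ is independent of the remaining variables, and $e_t$ is a polynomial of degree at most $D$ in $\zeta$.

At $\zeta=0$, $X_t$ has a unit null vector $v'$, and the prediction does not depend on $w^\top v'$. The mean square error there is at least $v'^\top\Sigma v'\ge\lambda_{\min}(\Lambda)$. With $j=(D-1)/2$, Proposition~\ref{prop:poly}(ii) gives
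\begin{equation}\label{eq:ms}
\E[e_t^2\mid\Sigma]\ge\lambda_{\min}(\Lambda)\binom{j+m/2}{j}^{-1}\ge cD^{-m/2}.
\end{equation}

\paragraph{Part (d): the accuracy on a typical prompt.}
Given $\Sigma$, the error $e_t$ is a polynomial of degree at most $2D$ in the Gaussian vector $(x_1,\dots,x_{t+1},w)$. Apply Proposition~\ref{prop:poly}(iv) with degree $2D$ and $\epsilon=D^{-4D}$. Together with \eqref{eq:ms}, it gives
\[
\PP\bigl(|e_t|\le\sqrt c\,D^{-4D-m/4}\bigr)\le C/D .
\]
The right side is summable over $L$, and the Borel--Cantelli lemma proves the claim. \qed

\end{document}
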